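# Random Order Online Optimization beyond Convexity: The I.I.D. Regret Is Attainable, but Only with Exponentially Many Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online minimization of $T$ losses that are fixed by an adversary and arrive in a uniformly random order. The individual losses may be non-convex, and only their average has structure. For smooth losses with a convex average, gradient methods are known to match the $\mathcal O(\sqrt T)$ regret of i.i.d. sampling up to logarithmic factors. Under i.i.d. sampling, gradient descent keeps this rate when the average is merely star-convex or quasar-convex. We determine whether the same is true in random order. $(1)$ For every $K\le T$, we give an algorithm with dimension-free regret $\mathcal O(T^{2/3}K^{-1/6})$ that evaluates at most $T2^K$ gradients. In particular, the optimal rate $\sqrt T$ is attainable. $(2)$ Every algorithm that evaluates $Q$ gradients has worst-case regret at least $T^{2/3}/\mathrm{polylog}(QT)$ in high dimension. This holds even if the losses are smooth, their average is star-convex, and past losses can be queried again. Thus the optimal regret with polynomially many gradients is $\tilde\Theta(T^{2/3})$, and the i.i.d. rate requires $\exp(T^{\Omega(1)})$ gradients.

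## 1 Introduction

In the random order model of online optimization [1], an adversary fixes losses $f_1,\dots,f_T$ on a convex set $\mathcal K$, and a uniformly random permutation $\pi$ of $[T]$ is drawn. In round $t$, the learner picks $x_t\in\mathcal K$, pays $f_{\pi(t)}(x_t)$, and gains access to $f_{\pi(t)}$. With $F=\frac1T\sum_i f_i$, the regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^T f_{\pi(t)}(x_t)\Big]-T\min_{x\in\mathcal K}F(x).$$
The model describes learning from a shuffled data set. It differs from the i.i.d. model only in that the losses are sampled without replacement.

Existing results suggest that this difference is harmless. If the losses are smooth and $F$ is convex or strongly convex, a variant of stochastic gradient descent essentially recovers the i.i.d. rates, although no single loss need be convex [2]. The two models also have the same rates for learning with delays, constraints and switching costs [3].

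The i.i.d. analysis of gradient descent, however, uses the convexity inequality only between the current point and one minimizer. It therefore covers star-convex and quasar-convex averages. These are standard models of non-convex objectives that gradient methods can minimize globally [4–8]. We ask whether this guarantee survives in random order.

We show that it survives statistically, but that the required number of gradient evaluations rises from $T$ to $\exp(T^{\Omega(1)})$. Consequently, there is no oracle-efficient reduction from random order learning to i.i.d. learning that preserves regret, even for smooth losses on a Euclidean ball.

### 1.1 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $u^+=\max\{u,0\}$, and $\mathbf 1$ for the all-ones vector. The restriction of a vector $q$ to the coordinates in $J$ is $q_J$. Logarithms are in base 2. The domain $\mathcal K\subset\mathbb R^d$ is convex and compact, with diameter $D$. The losses are differentiable and $G$-Lipschitz, meaning $\|\nabla f_i\|\le G$ on $\mathcal K$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

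**Quasar-convex functions [6, 7].** For $\rho\in(0,1]$, the function $F$ is $\rho$-quasar-convex if it has a minimizer $x^*\in\mathcal K$ such that
$$\rho\,\big(F(x)-F(x^*)\big)\le\langle\nabla F(x),x-x^*\rangle\qquad\forall x\in\mathcal K.\tag{1}$$
It is star-convex if $\rho=1$. Suppose the losses are drawn i.i.d. from $\{f_1,\dots,f_T\}$. Then (1) and the usual bound for linear losses show that online gradient descent has expected regret at most $GD\sqrt T/\rho$ against $x^*$, using one gradient per round.

**Queries.** A query names a loss that has already arrived and a point of $\mathcal K$. It returns the value and gradient of that loss at that point. Queries may be adaptive and randomized, and a loss may be queried many times. Feedback at a played point counts as a query. Memory and all other computation are free.

### 1.2 Related work

**Online convex optimization in random order.** Garber, Korcia and Levy [1] introduced the model and proved dimension-dependent polylogarithmic regret for strongly convex averages. The closest work to ours is by Sherman, Koren and Mansour [2]. For smooth losses, they obtained dimension-free regret $\mathcal O(\log T)$ for strongly convex averages and $\tilde{\mathcal O}(\sqrt T)$ for convex averages. We use two of their ideas: simulating i.i.d. samples by reusing old losses, and controlling the effect of sampling without replacement through stability. Their stability proof rests on the contraction of gradient steps in expectation, which (1) does not provide.

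**Reductions to the i.i.d. model.** Bernasconi et al. [3] gave a template, not a black-box reduction, for adapting i.i.d. algorithms to random order. They also exhibited a particular i.i.d. algorithm that fails in random order. Our lower bound applies to all algorithms. Other reductions start from an offline algorithm that already has low average sensitivity [9, 10].

**Stability by averaging.** Averaging an algorithm's outputs over subsamples makes it stable, as Soloff, Barber and Willett [11] proved in Hilbert spaces. That result does not suffice here, because an average of near-minimizers of a star-convex function need not be a near-minimizer. We instead average during the optimization.

**Oracle lower bounds.** We hide a chain of coordinates by a random rotation, as in [12, 13]. A quasar-convex chain appears in [7]. We also use smoothed maxima [14], and the idea of letting an iterate encode its training set, which comes from lower bounds on generalization [15, 16].

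| Source | Arrival | Losses | Average | Queries | Regret |
|---|---|---|---|---|---|
| Gradient descent | i.i.d. | Lipschitz | quasar-convex | $T$ | $\mathcal O(\sqrt T)$ |
| [2] | random order | Lipschitz, smooth | convex | $\mathcal O(T)$ | $\tilde{\mathcal O}(\sqrt T)$ |
| Theorem 1 | random order | Lipschitz | quasar-convex | $T2^K$ | $\mathcal O(T^{2/3}K^{-1/6})$ |
| Theorem 2 | random order | Lipschitz, smooth | star-convex | $Q$ | $\ge T^{2/3}/\log^C(QT)$ |

*Table 1: Dimension-free regret with non-convex individual losses.*

### 1.3 Contributions

- In Section 2, we give an algorithm for quasar-convex averages. Its regret ranges from $\mathcal O(T^{2/3})$ with $\mathcal O(T)$ queries to $\mathcal O(\sqrt T)$ with $2^{\mathcal O(T)}$ queries.
- In Section 3, we prove our main result: improving on $T^{2/3}$ by any power of $T$ requires $\exp(T^{\Omega(1)})$ queries, even for smooth losses with a star-convex average.

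The proofs are in the Appendix.

## 2 Online quasar-convex minimization in the random order model

The sum of the losses is fixed. Hence a point that does unusually well on past losses does correspondingly badly on future ones. We need a point that nearly minimizes $F$ and depends little on any one past loss.

Algorithm 1 divides the first $m$ rounds into $K$ blocks and computes a point $x(W)$ for every set $W$ of blocks. It tries each block of $W$ as the last one to be processed, and averages the results. If these results disagree, averaging reduces the squared distance to $x^*$ by their variance. This squared distance starts at no more than $D^2$, so the results must nearly agree most of the time.

---

**Algorithm 1** Gradient descent over subsets of blocks

**Input:** integers $K,B\ge1$, the first $m=2BK<T$ losses, and a fixed $x_0\in\mathcal K$.

Split the positions $[m]$ into $K$ blocks of size $2B$. Set $\eta=D/(G\sqrt{BK})$ and $x(\emptyset)=x_0$.

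**Procedure** $\mathrm{Run}(W,j,\tau)$, using fresh randomness in each call:

1. Order block $j$ uniformly at random as $p_0,\dots,p_{2B-1}$. Set $u_0=x(W\setminus\{j\})$.
2. For $s=0,\dots,\tau-1$:
   - Let $\mathcal P_s$ consist of $p_0,\dots,p_{s-1}$ and all positions in the blocks of $W\setminus\{j\}$.
   - With probability $|\mathcal P_s|/T$, draw $p$ uniformly from $\mathcal P_s$. Otherwise set $p=p_s$.
   - Set $u_{s+1}=\mathrm{Proj}_{\mathcal K}\big(u_s-\eta\nabla f_{\pi(p)}(u_s)\big)$.
3. Return $u_\tau$.

**For** each nonempty $W\subseteq[K]$, in order of increasing size:

1. For each $j\in W$, draw $\tau$ uniformly from $\{0,\dots,2B-1\}$ and set $e(W,j)=\mathrm{Run}(W,j,\tau)$.
2. Set $x(W)=\frac1{|W|}\sum_{j\in W}e(W,j)$.

**Output:** $\hat x=\mathrm{Run}([k],k,\tau)$, with $k$ uniform on $[K]$ and $\tau$ uniform on $\{0,\dots,B-1\}$.

---

**Lemma 1.** *If $F$ is $\rho$-quasar-convex, then Algorithm 1 makes at most $m2^K$ queries, and for every $t>m$,*
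$$\mathbb E[f_{\pi(t)}(\hat x)]-F(x^*)\le\frac{3GD}{\rho\sqrt m}+\frac{25\,GD\,m}{T\sqrt K}.$$

We call Algorithm 1 whenever the number of rounds doubles, and stop updating when the two terms balance.

**Theorem 1.** *Let the losses be $G$-Lipschitz with a $\rho$-quasar-convex average. For every $K\in[T]$, there is a learner that makes at most $T2^K$ queries and has*
$$R_T\le\mathcal O\Big(\frac{GD}{\rho}\cdot\frac{T^{2/3}}{K^{1/6}}\Big).$$

For $K=T$ this is the i.i.d. bound $\mathcal O(GD\sqrt T/\rho)$. The rate $\sqrt T$ is optimal, because the standard lower bound uses linear losses with i.i.d. signs, which form an exchangeable sequence.

## 3 Online star-convex minimization with a query budget

We now show that the exponential cost of Algorithm 1 cannot be avoided.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $T,Q\ge2$ satisfy $\log^C(QT)\le T$. Let $\mathcal K$ be the Euclidean ball of diameter 1 in a sufficiently large dimension $d=d(T,Q)$. For every learner that makes at most $Q$ queries, there are 1-Lipschitz, 1-smooth losses with a star-convex average on which*
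$$R_T\ge\frac{T^{2/3}}{\log^C(QT)}.$$

The two theorems immediately give the following.

**Corollary 1.** *Consider dimension-free regret bounds for 1-Lipschitz, 1-smooth losses with a star-convex average and $D=1$. With any polynomial budget $Q\ge2T$, the optimal regret is $\tilde\Theta(T^{2/3})$. For fixed $\epsilon\in(0,1/6]$, regret $\mathcal O(T^{2/3-\epsilon})$ is attainable with $\exp(\mathcal O(T^{6\epsilon}))$ queries and requires $\exp(\Omega(T^{\epsilon/C}))$ queries.*

The hard instance asks the learner to raise coordinates $\theta_0,\dots,\theta_n$ to a common value. Gradients allow it to raise $\theta_k$ only by also placing mass $M_k\theta_k$ on auxiliary coordinates, where $M_k$ doubles with $k$. The auxiliary coordinates are indexed by *labels*, and every label the learner discovers is a large set of past losses. A query reveals few labels, so $\theta_n$ stays near zero and the chain must drop somewhere.

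If the mass is thinly spread at the drop, the average loss charges for the drop. Otherwise the concentrated mass identifies many past losses. A zero-sum penalty then moves cost from those losses to the others, including all future ones.

**Coordinates.** Set
$$n=\lceil12\log(QT)\rceil,\qquad a=\frac1{4\sqrt n},\qquad\gamma=\frac a{100n},\qquad\mu=\gamma^3T^{1/3},$$
$$M_{-1}=T^{1/3},\qquad M_k=2^kT^{-10}\quad(0\le k\le n).$$
Note that $\gamma\le1/400$. For large $C$, the hypothesis of Theorem 2 implies that $T$ exceeds any prescribed absolute constant and that $T^{1/3}\ge2\gamma^{-4}$. In particular, $\mu\ge1$.

Let $\mathcal L$ consist of the nonempty subsets of $[T]$, padded with dummy elements so that $|\mathcal L|\ge M_n^2/\gamma^2$. Let $J_i\subset\mathcal L$ be the family of subsets containing $i$. Put $I_{-1}=[T]$ and $I_k=\mathcal L$ for $0\le k\le n$. Then $|I_k|\ge M_k^2/\gamma^2$ for every $k$.

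A point $y\in\mathbb R^{d_0}$ has blocks $(\theta_k,z_k)\in\mathbb R\times\mathbb R^{I_k}$ for $-1\le k\le n$. Define
$$\zeta_k=\theta_k\mathbf 1+M_kz_k,\qquad b_k=\theta_{k-1}-\theta_k\quad(1\le k\le n).$$
For $A\in I_k$, let $v_{k,A}$ be the vector such that $\zeta_{k,A}=\langle v_{k,A},y\rangle$. The target $y^*$ has $\theta_k=a$ and $z_k=0$ in every block, so $\|y^*\|\le1/2$.

Fix a nondecreasing $C^\infty$ function $\phi$ that is 0 on $(-\infty,1]$ and 1 on $[2,\infty)$.

**Probes.** The losses read $\theta_k$ and $b_k$ through smoothed maxima, which we call probes. For $J\subseteq I_k$, let
$$X_k^J(y)=\max_{\substack{q\ge0,\ \|q\|_1\le1\\ \|q\|_\infty\le(\gamma M_k)^{-2}}}\Big\{\langle q,\zeta_k\rangle-4\gamma\|q\|_1-\frac\gamma2\big(\|q\|_1^2+M_k^2\|q\|^2+M_k^2\|q_J\|^2\big)\Big\}.$$
For $1\le k\le n$, $j\in\{0,1\}$ and $\sigma>0$, let
$$u_{k,j}=\frac5\gamma(4\zeta_{k-1}-\zeta_k)+j(\zeta_{k-1}-\zeta_k),$$
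$$Y_{k,j}^J(y,\sigma)=\max_{q\ge0,\ \|q\|_1=1}\Big\{\langle q,u_{k,j}\rangle-\frac{\sigma M_k^2}2\big(\|q\|^2+\|q_J\|^2\big)\Big\}.$$
We omit the superscript when $J=\emptyset$. Put $X_*=X_{-1}(y^*)$ and
$$\Delta_k=Y_{k,1}-Y_{k,0},\qquad N_k=X_k-X_k^{\mathcal L}\quad(k\ge0),\qquad N_k'=\sum_{j=0}^1\big(Y_{k,j}-Y_{k,j}^{\mathcal L}\big).$$
Here $\Delta_k$ estimates $b_k$, while $N_k$ and $N_k'$ measure how concentrated the maximizers are.

**The chain.** Let $\psi(u)=\phi(u)(1-\phi(u-2))$. This function vanishes outside $(1,4)$ and equals 1 on $[2,3]$. For $1\le k\le n$, define
$$H_k(y)=\int_0^\infty\psi\Big(\frac{\Delta_k(y,\sigma)}\sigma\Big)\Big[1-\phi\Big(\frac{32N_k'(y,\sigma)}{\gamma^2\sigma}\Big)\Big]\,d\sigma,\qquad\Lambda_k=\big((H_k-4\gamma)^+\big)^2.$$
Integrating over $\sigma$ makes $H_k$ homogeneous about $y^*$, which will give star-convexity.

**Creating labels.** Write $s=z_{-1}$ and $\mu_r=\mu(1+r/T)$ for $r=0,\dots,T$. For nonempty $A\subseteq[T]$, let
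$$\ell_{A,r}=\frac{\sum_{i\in A}s_i-\mu_r}{|A|},\qquad\omega_{A,r}=\prod_{i\in A}\phi\big(5T^2(s_i-\ell_{A,r})\big)\prod_{i\notin A}\phi\big(5T^2(\ell_{A,r}-s_i)\big).$$
Set $w_A=\sum_r\omega_{A,r}\big/\sum_{A',r}\omega_{A',r}$, and $w_A=0$ for dummy elements. Lemma 6 shows that the denominator is at least 1. Define
$$\Lambda_0=\Big(\Big(a-\langle w,\zeta_0\rangle+\frac8a(X_{-1}-X_*)-\gamma\Big)^+\Big)^2.$$

**The losses.** For $i\in[T]$ and $1\le k\le n$, let
$$\Theta_i=X_{-1}^2-X_*^2-2X_*(\zeta_{-1,i}-a),\qquad\Gamma_k=\phi\Big(\frac{X_{k-1}-N_{k-1}/\gamma^2-X_k}{10\gamma}\Big),$$
$$P_i=\sum_{k=0}^n\big(X_k-X_k^{J_i}\big)+\sum_{k=1}^n\Gamma_k\sum_{j=0}^1\big(Y_{k,j}(y,\gamma)-Y_{k,j}^{J_i}(y,\gamma)\big).$$
Before rotation and scaling, the losses are
$$h_i=\Theta_i+\sum_{k=0}^n\Lambda_k+\frac1{\mu^2}\Big(\sum_{i'=1}^TP_{i'}-TP_i\Big).\tag{2}$$
The last term cancels in the average $\bar h=\frac1T\sum_ih_i$.

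**Lemma 2.** *On the open unit ball, the absolute value, gradient norm and smoothness constant of every $h_i$ are at most some $Z=T^{1/3}\gamma^{-\mathcal O(1)}$. Moreover, $\bar h(y^*)=0$ and $0\le\bar h(y)\le\langle\nabla\bar h(y),y-y^*\rangle$.*

The next definition describes what the learner can know.

**Definition 1.** A *state* is a pair $(S,E)$, where $S\subseteq[T]$ and $E$ is a family of subsets of $S$, each of size at least $\mu^2$. The *known* indices are $S$ in block $-1$, and $E$ in every other block. Let $V(S,E)$ be the span of the vectors $v_{k,A}$ with $A$ known in block $k$. A point $y$ is *reachable* if $y\in V(S,E)$ and $\|y\|\le1/2$.

At a reachable point, every block satisfies
$$z_{k,A}=0\ \text{ for unknown }A,\qquad\sum_Az_{k,A}=M_k\theta_k.\tag{3}$$

**Lemma 3.** *Let $y$ be reachable in state $(S,E)$. There are a state $(S,E')$, with $E\subseteq E'$ and $|E'|\le|E|+T+1$, and a neighborhood of $y$ on which every $h_i$ with $i\in S$ depends only on the projection onto $V(S,E')$.*

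**Lemma 4.** *If $y$ is reachable in state $(S,E)$ and $|E|\le Q(T+1)$, then $h_i(y)\ge\gamma^4/2$ for every $i\notin S$.*

After a random rotation, Lemma 3 keeps the learner close to reachable points. Lemma 4 then gives regret of order $T\gamma^4/Z$ for the scaled losses $h_i/Z$.

## 4 Conclusion and future work

For star-convex averages, random order and i.i.d. sampling have the same optimal regret rate, but attaining it takes $\exp(T^{\Omega(1)})$ gradients in the first model and $T$ gradients in the second. With polynomially many gradients, the optimal random order rate is $\tilde\Theta(T^{2/3})$.

Two quantitative questions remain. Our upper and lower bounds have different powers of $\log Q$. Also, the lower bound concerns dimension-free guarantees and uses dimension at least $2^T$. We do not know the optimal trade-off when the dimension is polynomial in $T$.

## Appendix: Missing proofs

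### Proof of Lemma 1

There are $K2^{K-1}$ runs of at most $2B$ steps, and one final run of at most $B$ steps. This gives the query bound.

**Descent.** Consider a run for $(W,j)$. Imagine it continuing for $2B-1$ steps, so that its trajectory is independent of $\tau$. The point $u_s$ is determined by the algorithm's earlier coins and by $\pi$ restricted to $\mathcal P_s$. Given these, $\pi(p_s)$ is uniform outside $\pi(\mathcal P_s)$. Hence the index $\pi(p)$ used in step $s$ is uniform on $[T]$. By (1) and non-expansiveness of the projection,
$$\mathbb E\|u_{s+1}-x^*\|^2\le\mathbb E\|u_s-x^*\|^2-2\eta\rho\,\mathbb E[F(u_s)-F(x^*)]+\eta^2G^2.\tag{4}$$

By symmetry among the blocks, the following quantities depend only on $k=|W|$:
$$\Phi_k=\mathbb E\|x(W)-x^*\|^2,\quad\nu_k=\mathbb E\|e(W,j)-x(W)\|^2,\quad g_k=\frac1B\sum_{s<B}\mathbb E[F(u_s)-F(x^*)].$$
Since $x(W)$ is the mean of the points $e(W,j)$, we have $\mathbb E\|e(W,j)-x^*\|^2=\Phi_k+\nu_k$.

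Multiply (4) by $\mathbb P(\tau>s)$ and sum over $s$. We have $\mathbb P(\tau>s)\ge1/2$ for $s<B$, $\mathbb E\tau\le B$, and $F\ge F(x^*)$. Therefore
$$\Phi_k+\nu_k\le\Phi_{k-1}-\eta\rho Bg_k+\eta^2G^2B.$$
Summing over $k$ gives $\sum_k(\nu_k+\eta\rho Bg_k)\le2D^2$. All terms are nonnegative, so
$$\mathbb E[F(\hat x)]-F(x^*)=\frac1K\sum_kg_k\le\frac{3GD}{\rho\sqrt m},\qquad\frac1K\sum_k\sqrt{\nu_k}\le D\sqrt{2/K}.\tag{5}$$

**Future losses.** Fix $t>m$ and condition on the output level $k$. For a position $p$, let
$$\xi_p=\mathbb E[f_{\pi(t)}(\hat x)-f_{\pi(p)}(\hat x)].$$
The function $f_{\pi(t)}-f_{\pi(p)}$ is $2G$-Lipschitz. By exchangeability, it has mean zero at any point computed without reading positions $p$ and $t$. Thus $\xi_p=0$ if $p$ is outside the first $k$ blocks. If $p$ is in block $k$, comparison with $x_0$ gives $\xi_p\le2GD$.

Suppose $p$ is in block $j<k$. Let $\Omega$ be the event that both of the following hold:

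- the run defining $e([k],k)$ has length less than $B$;
- in the run defining $e([k],j)$, position $p$ is not among $p_0,\dots,p_{\tau-1}$.

These two events are independent of each other and of $\pi$, and each has probability at least $1/2$. Given $\Omega$, the pair $(\pi,e([k],k))$ has the law of $(\pi,\hat x)$, and $e([k],j)$ is computed without reading $p$ or $t$. Hence
$$\xi_p\le2G\,\mathbb E\big[\|e([k],k)-e([k],j)\|\ \big|\ \Omega\big]\le8G\,\mathbb E\|e([k],k)-e([k],j)\|\le16G\sqrt{\nu_k}.$$
Averaging over $p\in[T]$ and over $k$, and using (5), we obtain
$$\mathbb E[f_{\pi(t)}(\hat x)-F(\hat x)]\le\frac{4BGD+16GDm\sqrt{2/K}}T\le\frac{25GDm}{T\sqrt K}.$$
Adding the first bound of (5) completes the proof. ∎

### Proof of Theorem 1

Assume $T\ge8$, since otherwise the claim is trivial. Round $K$ down to a power of two. Let $m_*$ be the largest power of two that is at most $T^{2/3}K^{1/3}/2$, so $2\le m_*\le T/2$.

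Play $x_0$ in the first two rounds. After each round $m=2,4,\dots,m_*$, call Algorithm 1 with $K_m=\min\{K,m/2\}$ blocks. Play its output until the next call, or until the end if $m=m_*$. This takes at most $2m_*2^K\le T2^K$ queries.

We have
$$\frac m{T\sqrt{K_m}}\le\frac{m_*}{T\sqrt K}+\sqrt{\frac2m}.$$
The output of a call with $m<m_*$ is played for $m$ rounds, and the last output for at most $T$ rounds. Lemma 1 therefore gives
$$R_T\le\mathcal O\Big(\frac{GD}\rho\Big(\sqrt{m_*}+\frac T{\sqrt{m_*}}+\frac{m_*}{\sqrt K}\Big)\Big)=\mathcal O\Big(\frac{GD}\rho\,T^{2/3}K^{-1/6}\Big).\qquad∎$$

### Two auxiliary lemmas

From now on, $y$ lies in the open unit ball. Call a function *tame* if its absolute value, gradient norm and smoothness constant there are $\gamma^{-\mathcal O(1)}$. Tameness is preserved by sums of $\gamma^{-\mathcal O(1)}$ terms, by products of two factors, and by composition with $\phi$, $\psi$ or $u\mapsto(u^+)^2$.

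**Lemma 5.** *The probes have the following properties.*

*(a) Each $X_k^J$ is convex and tame. Each $Y_{k,j}^J(\cdot,\sigma)$ is tame, uniformly for $\sigma\in[\gamma/4,3]$.*

*(b) Let $\Psi$ be $X_k$ with $c=\gamma M_k^2$, or $Y_{k,j}$ with $c=\sigma M_k^2$. If $q$ is the maximizer in $\Psi$, then*
$$\tfrac c4\|q_J\|^2\le\Psi-\Psi^J\le\tfrac c2\|q_J\|^2.$$

*(c) For $k\ge0$, we have $\theta_k^+-6\gamma\le X_k\le\theta_k^++\gamma+N_k/\gamma^2$.*

*(d) We have $|\Delta_k-b_k|\le4\sqrt{N_k'/\sigma}$. For $\sigma\ge\gamma$, we also have $N_k'(y,\sigma)/\sigma\le2N_k'(y,\gamma)/\gamma$.*

*(e) Let $k\ge1$. If $b_k\le3\gamma$, then $\Lambda_k=\Gamma_k=0$. If $b_k>2\gamma$, the integrand of $H_k$ vanishes for $\sigma\notin[\gamma/4,3]$.*

*(f) In a neighborhood of a reachable point $y$, the maximizer in every $X_k^J$ is supported on known indices. If $b_k(y)>2\gamma$, the same holds for every $Y_{k,j}^J$, simultaneously for all $\sigma\in[\gamma/4,3]$.*

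**Proof.** (a) We use a standard fact [14]. If $R$ is $c$-strongly convex on a compact convex set, then $v\mapsto\max_g\{\langle g,v\rangle-R(g)\}$ is convex and $(1/c)$-smooth, and its gradient is the maximizer.

For $X_k^J$, take $g=(\|q\|_1,M_kq)$, which is linear in $q\ge0$. The regularizer is $\gamma$-strongly convex in $g$, and both the value and the maximizer vanish at $y=0$.

For $Y_{k,j}^J$, write $u_{k,j}=\beta(y)\mathbf 1+M_k\mathsf Ay$, where $\beta$ collects the $\theta$ terms. The linear maps $\beta$ and $\mathsf A$ have norm $\mathcal O(1/\gamma)$. Since $\|q\|_1=1$, the term $\beta(y)$ comes out of the maximum. With $g=M_kq$, the regularizer is $\sigma$-strongly convex. At $y=0$, comparison with the uniform vector shows that the maximizer has $\|g\|^2\le2\gamma^2$, and that the value is $\mathcal O(1)$. These bounds give tameness.

(b) For the upper bound, use $q$ in the maximum defining $\Psi^J$. For the lower bound, let $q'$ be the maximizer in $\Psi^J$. The objective of $\Psi$ is $c$-strongly concave, so
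$$\Psi-\Psi^J\ge\tfrac c2\big(\|q-q'\|^2+\|q'_J\|^2\big)\ge\tfrac c4\|q_J\|^2.$$

(c) The choice $q=0$ gives $X_k\ge0$. The uniform probability vector is feasible and has $M_k\|q\|\le\gamma$, so it gives $X_k\ge\theta_k-6\gamma$. For the maximizer $q$, part (b) gives
$$X_k\le\theta_k^++M_k\|q\|\le\theta_k^++\gamma+\frac{M_k^2\|q\|^2}{4\gamma}\le\theta_k^++\gamma+\frac{N_k}{\gamma^2}.$$

(d) Let $q^j$ be the maximizer in $Y_{k,j}$. Using each maximizer in the other problem gives
$$\langle q^0,\zeta_{k-1}-\zeta_k\rangle\le\Delta_k\le\langle q^1,\zeta_{k-1}-\zeta_k\rangle.$$
Since $\zeta_{k-1}-\zeta_k=b_k\mathbf 1+M_k(z_{k-1}/2-z_k)$, it follows that $|\Delta_k-b_k|\le2M_k\max_j\|q^j\|$. By (b),
$$\tfrac14M_k^2\sum_j\|q^j\|^2\le N_k'/\sigma\le\tfrac12M_k^2\sum_j\|q^j\|^2.$$
This proves the first claim. The second follows because $\|q^j\|$ is nonincreasing in $\sigma$, as one sees by adding the optimality inequalities for two values of $\sigma$.

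(e) If the integrand of $H_k$ is nonzero, then $N_k'/\sigma<\gamma^2/16$ and $\sigma<\Delta_k<4\sigma$. By (d),
$$(b_k-\gamma)/4<\sigma<b_k+\gamma<3.$$
This gives the range of integration. It also gives $H_k\le(b_k+\gamma)^+$, and hence the claim about $\Lambda_k$. By (c), the numerator in $\Gamma_k$ is at most $\theta_{k-1}^+-\theta_k^++7\gamma\le b_k^++7\gamma$. This gives the claim about $\Gamma_k$.

(f) Let $c_A=2$ for $A\in J$, and $c_A=1$ otherwise. The optimality conditions for $X_k^J$ give a level $\ell\ge4\gamma$ such that
$$q_A=\min\Big\{\frac{(\zeta_{k,A}-\ell)^+}{c_A\gamma M_k^2},\ \frac1{\gamma^2M_k^2}\Big\}.$$
At $y$, all unknown entries of $\zeta_k$ equal $\theta_k$. Suppose $\ell\le\theta_k$. Using $\min\{u,v\}\ge u-u^2/v$ and (3), we would have
$$\|q\|_1\ge\sum_A\Big(\frac{z_{k,A}^+}{2\gamma M_k}-\frac{z_{k,A}^2}4\Big)\ge\frac{\theta_k}{2\gamma}-\frac14\ge\frac74.$$
This is impossible, so $q$ vanishes on unknown indices.

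For $Y_{k,j}^J$, the maximizer has the form $q_A=(u_{k,j,A}-\ell)^+/(c_A\sigma M_k^2)$. At $y$, all unknown entries of $u_{k,j}$ equal $\beta=\beta(y)$. By (3), $M_k=2M_{k-1}$ and $b_k>2\gamma$,
$$\sum_A(u_{k,j,A}-\beta)=M_k^2\Big(\frac{5b_k}\gamma+j\Big(\frac{\theta_{k-1}}4-\theta_k\Big)\Big)\ge8M_k^2.$$
Thus $\ell\le\beta$ would force $\|q\|_1\ge8/(2\sigma)\ge4/3$, which is again impossible.

Finally, suppose either conclusion failed along a sequence of points tending to $y$. The corresponding levels would have limit superior at most $\theta_k$, or at most $\beta$, respectively. The same estimates would then give $\liminf\|q\|_1>1$. Hence both conclusions hold on a neighborhood of $y$. ∎

**Lemma 6.** *Let $\ell_r$ be the unique solution of $\sum_i(s_i-\ell_r)^+=\mu_r$, and let $A_r=\{i:s_i>\ell_r\}$.*

*(a) Unless $A=A_r$, the function $\omega_{A,r}$ vanishes in a neighborhood of $s$.*

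*(b) We have $\sum_{A,r}\omega_{A,r}\ge1$.*

*(c) We have $\langle w,\zeta_0\rangle=\theta_0+\varepsilon(y)$, where $|\varepsilon|$, $\|\nabla\varepsilon\|$ and $\|\nabla^2\varepsilon\|$ are at most $\gamma/4$.*

**Proof.** (a) Suppose $s$ lies in the closed support of $\omega_{A,r}$. Then $s_i>\ell_{A,r}$ for $i\in A$, and $s_i<\ell_{A,r}$ otherwise. Hence $\sum_i(s_i-\ell_{A,r})^+=\mu_r$, so $\ell_{A,r}=\ell_r$ and $A=A_r$.

(b) The map $\ell\mapsto\sum_i(s_i-\ell)^+$ is $T$-Lipschitz. The $T+1$ levels $\ell_r$ are therefore separated by at least $\mu/T^2\ge1/T^2$. There are only $T$ coordinates $s_i$, so some $\ell_r$ is at distance at least $2/(5T^2)$ from all of them. For this $r$, we have $\omega_{A_r,r}=1$.

(c) Since $w$ is a probability vector, $\varepsilon=M_0\langle w,z_0\rangle$. Each $\omega_{A,r}$ is a product of $T$ factors with values in $[0,1]$. Its first and second derivatives are $\mathcal O(T^3)$ and $\mathcal O(T^6)$. By (a), at most $T+1$ of these functions are locally nonzero. By (b) and the quotient rule, $w$, viewed as a map into $\ell_1$, has first and second derivatives $\mathcal O(T^4)$ and $\mathcal O(T^8)$. Since $M_0=T^{-10}$, all three quantities are $\mathcal O(T^{-2})$, and hence at most $\gamma/4$. ∎

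### Proof of Lemma 2

**Regularity.** Let $k\ge1$. By Lemma 5(e), $\Lambda_k$ vanishes on $\{b_k<3\gamma\}$. On $\{b_k>2\gamma\}$, the function $H_k$ is an integral of uniformly tame functions over $[\gamma/4,3]$. These two open sets cover the ball, so $\Lambda_k$ is tame.

By Lemmas 5(a) and 6(c), the functions $\Lambda_0$, $P_i$ and $X_{-1}^2$ are tame. The affine part of $\Theta_i$ has value and gradient $\mathcal O(T^{1/3})$. Finally, $T/\mu^2=T^{1/3}\gamma^{-6}$. This gives the bound $Z$.

**Star-convexity.** We have $\bar h=\bar\Theta+\sum_{k=0}^n\Lambda_k$, where $\bar\Theta=\frac1T\sum_i\Theta_i$. We verify the claims for each summand.

At $y^*$, the maximizer in $X_{-1}$ is unique, so by symmetry it is a multiple of $\mathbf 1$. Since $a\ge100\gamma$, the objective increases with this multiple until $\|q\|_1=1$. Thus the maximizer is $\mathbf 1/T$, and $a-5\gamma\le X_*\le a$. Using this same vector at $y$ gives
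$$X_{-1}(y)\ge X_*+\frac1T\sum_i(\zeta_{-1,i}-a).$$
Consequently,
$$\bar\Theta\ge X_{-1}^2-X_*^2-2X_*(X_{-1}-X_*)=(X_{-1}-X_*)^2.\tag{6}$$
Since $X_{-1}$ is convex and nonnegative, $\bar\Theta$ is convex. It vanishes at $y^*$, so it satisfies the claims.

Next, write $\Lambda_0=((g-\varepsilon-\gamma)^+)^2$, where $g=a-\theta_0+\frac8a(X_{-1}-X_*)$. The function $g$ is convex, and $g(y^*)=\varepsilon(y^*)=0$. By Lemma 6(c),
$$\langle\nabla(g-\varepsilon),y-y^*\rangle\ge g-\gamma/2\ge g-\varepsilon-\gamma.$$
Hence $\Lambda_0(y^*)=0$ and $\langle\nabla\Lambda_0,y-y^*\rangle\ge2\Lambda_0$.

Finally, let $k\ge1$ and $y_\lambda=y^*+\lambda(y-y^*)$ for $\lambda\in(0,1]$. For both values of $j$,
$$u_{k,j}(y_\lambda)=\lambda u_{k,j}(y)+(1-\lambda)\frac{15a}\gamma\mathbf 1.$$
The multiple of $\mathbf 1$ cancels in differences of probes. Therefore
$$\Delta_k(y_\lambda,\lambda\sigma)=\lambda\Delta_k(y,\sigma),\qquad N_k'(y_\lambda,\lambda\sigma)=\lambda N_k'(y,\sigma).$$
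A change of variables gives $H_k(y_\lambda)=\lambda H_k(y)$, so $\Lambda_k(y_\lambda)\le\lambda\Lambda_k(y)$. Differentiating at $\lambda=1$ from the left gives $\langle\nabla\Lambda_k,y-y^*\rangle\ge\Lambda_k$. Also, $\Lambda_k(y^*)=0$ by Lemma 5(e). ∎

### Proof of Lemma 3

Call a function *local* if, near $y$, it depends only on the known entries $\zeta_{k,A}$. Such a function depends only on the projection onto $V(S,E)$.

By Lemma 5(f), the maximum defining $X_k^J$ can be restricted near $y$ to vectors supported on known indices. So every $X_k^J$ is local. It follows that every $\Gamma_k$ is local, as is $\Theta_i$ for $i\in S$.

Let $k\ge1$. If $b_k(y)\le2\gamma$, then $\Lambda_k$ and $\Gamma_k$ vanish near $y$ by Lemma 5(e). Otherwise, parts (e) and (f) show that all probes $Y_{k,j}^J$ contributing to $\Lambda_k$ or to the penalties are local. In either case, $\Lambda_k$ is local. Applying this to every $k$ shows that all of $P_1,\dots,P_T$ are local.

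It remains to treat $\Lambda_0=((g-\varepsilon-\gamma)^+)^2$. If $g-\varepsilon<\gamma$ at $y$, then $\Lambda_0$ vanishes near $y$ and we take $E'=E$. Otherwise,
$$\frac8a(X_{-1}-X_*)\ge\theta_0+\varepsilon-a\ge-1,$$
so $X_{-1}\ge a/2$. We claim that
$$\sum_is_i^+\ge3\mu.\tag{7}$$
If $\theta_{-1}\ge4\gamma$, this follows from (3). If $\theta_{-1}<4\gamma$, the maximizer $q$ satisfies
$$\frac a2\le X_{-1}\le M_{-1}\langle q,s\rangle\le\frac{\sum_is_i^+}{\gamma^2M_{-1}},$$
by the bound on $\|q\|_\infty$. Since $a\ge100\gamma$, this also gives (7).

As $\mu_r\le2\mu$, inequality (7) implies $\ell_r\ge\mu/T>2/(5T^2)$ for every $r$. Since $s$ is supported on $S$, we get $A_r\subseteq S$. Moreover,
$$\mu\le\sum_{i\in A_r}s_i\le\sqrt{|A_r|}.$$
Thus $E'=E\cup\{A_0,\dots,A_T\}$ defines a state.

By Lemma 6(a), only the functions $\omega_{A_r,r}$ can be nonzero near $y$. Their factors with $i\notin S$ equal 1 near $y$, by the lower bound on $\ell_r$. Their other factors depend only on the differences $s_i-s_{i'}=(\zeta_{-1,i}-\zeta_{-1,i'})/M_{-1}$ with $i,i'\in S$. Hence $w$ is local and is supported on $E'$ near $y$. It follows that $\Lambda_0$ is local for the state $(S,E')$. ∎

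### Proof of Lemma 4

Fix $i\notin S$. By Lemma 5(e) and (f), every probe that contributes to a penalty at $y$ has its maximizer $q$ supported on $E$. Thus $q_{J_i}=0$, and Lemma 5(b) gives $P_i(y)=0$.

For each such maximizer,
$$\sum_{i'}\|q_{J_{i'}}\|^2=\sum_{A\in E}|A|q_A^2\ge\mu^2\|q\|^2.$$
Using both inequalities of Lemma 5(b), we obtain
$$\frac1{\mu^2}\sum_{i'}P_{i'}\ge\frac12\sum_{k=0}^nN_k+\frac12\sum_{k=1}^n\Gamma_kN_k'(y,\gamma).$$
By (3), $|\Theta_i-\bar\Theta|=2X_*M_{-1}^2|\theta_{-1}|/T\le T^{-1/3}\le\gamma^4/2$. Combining these bounds with (2) and (6) gives
$$h_i(y)+\frac{\gamma^4}2\ge(X_{-1}-X_*)^2+\sum_{k=0}^n\Lambda_k+\frac12\sum_{k=0}^nN_k+\frac12\sum_{k=1}^n\Gamma_kN_k'(y,\gamma).$$
All terms on the right are nonnegative. Suppose for contradiction that each is less than $\gamma^4$.

**The chain drops.** We have $\frac8a|X_{-1}-X_*|\le8\gamma^2/a\le\gamma$. Together with $\Lambda_0<\gamma^4$ and $|\varepsilon|\le\gamma/4$, this gives $\theta_0\ge a-4\gamma$. At the other end, (3) and Cauchy–Schwarz give
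$$|\theta_n|\le\frac{\sqrt{|E|}}{M_n}\le\frac{\sqrt{Q(T+1)}}{QT^2}\le\frac1T\le\gamma.$$
Since $a=100n\gamma$, some $k\in[n]$ has $\theta_{k-1}^+-\theta_k^+\ge95\gamma$. In particular, $b_k\ge95\gamma$.

**The drop is charged.** We have $N_{k-1},N_k\le2\gamma^4\le\gamma^3$. By Lemma 5(c), the numerator in $\Gamma_k$ is at least $95\gamma-9\gamma$. Hence $\Gamma_k=1$, and so $N_k'(y,\gamma)\le2\gamma^4$. For every $\sigma\ge\gamma$, Lemma 5(d) now gives
$$N_k'(y,\sigma)/\sigma\le4\gamma^3\le\gamma^2/32,\qquad|\Delta_k(y,\sigma)-b_k|\le\gamma.$$
The integrand of $H_k$ therefore equals 1 on $[(b_k+\gamma)/3,(b_k-\gamma)/2]$. This interval has length at least $15\gamma$. Thus $\Lambda_k\ge121\gamma^2$, a contradiction. ∎

### Proof of Theorem 2

Let $U:\mathbb R^{d_0}\to\mathbb R^d$ be a uniformly random linear isometry. On $\mathcal K=\{x:\|x\|\le1/2\}$, define
$$f_i(x)=h_i(U^\top x)/Z.$$
By Lemma 2, these losses are 1-Lipschitz, 1-smooth and bounded by 1 in absolute value. Their average is star-convex about $Uy^*\in\mathcal K$, with minimum value 0.

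**A uniform radius.** There are finitely many states, and each has a compact set of reachable points. Choose finite subcovers from the neighborhoods in Lemma 3. By the Lebesgue number lemma, there is $\delta>0$ such that, for every state and reachable point $\hat y$, the ball of radius $2\delta$ about $\hat y$ lies in one of the chosen neighborhoods. We may assume $\delta\le\gamma^4/(16Z)$.

Let $E'(\hat y)$ be the family attached to the first such neighborhood, and let $V'=V(S,E'(\hat y))$. Since $\hat y\in V'$, projection onto $V'$ maps this ball into itself. Therefore
$$h_i=h_i\circ\mathrm{Proj}_{V'}\quad\text{within distance }2\delta\text{ of }\hat y,\text{ for all }i\in S.\tag{8}$$

**An idealized interaction.** Fix $\pi$ and the learner's coins. We maintain a state $(S,E)$, where $S$ is the set of losses that have arrived and $E$ is initially empty. Write $V=V(S,E)$.

Whenever the learner plays or queries a point $x$, let $\hat y=\mathrm{Proj}_VU^\top x$. This point is reachable, and it is determined by $x$ and the restriction $U|_V$. On a query to $f_i$ at $x$, replace $E$ by $E'(\hat y)$ and return the value and gradient at $x$ of
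$$x'\mapsto h_i(\mathrm{Proj}_{V'}U^\top x')/Z.$$
This answer is determined by $x$ and $U|_{V'}$. At all times, $|E|\le Q(T+1)$.

The idealized interaction reveals $U$ only on $V$, and each enlargement of $V$ is determined by what has already been revealed. By induction and rotational invariance, $U|_{V^\perp}$ is, conditionally on the past, a uniformly random isometry into $(UV)^\perp$. Each played or queried point therefore satisfies
$$\mathbb E\|U^\top x-\hat y\|^2\le\frac{d_0}{d-d_0}.$$
Take $d\ge d_0+(Q+T)d_0/\delta^3$. By Markov's inequality and a union bound, with probability at least $1-\delta$, all of the at most $Q+T$ points satisfy $\|U^\top x-\hat y\|\le\delta$. On this event, (8) shows by induction that the idealized and real interactions coincide.

**Regret.** When $x_t$ is played, $\pi(t)\notin S$. On the event above, Lemma 4 and the Lipschitz bound give
$$f_{\pi(t)}(x_t)\ge\frac{\gamma^4}{2Z}-\delta.$$
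Off this event, the loss is at least $-1$. The expected loss in every round is therefore at least $\gamma^4/(2Z)-3\delta\ge\gamma^4/(4Z)$.

Averaging over $\pi$ and the learner's coins, we conclude that some fixed $U$ gives
$$R_T\ge\frac{T\gamma^4}{4Z}=T^{2/3}\gamma^{\mathcal O(1)}.$$
Since $1/\gamma=400n^{3/2}$ and $2\le\log(QT)\le n\le13\log(QT)$, this is at least $T^{2/3}/\log^C(QT)$ for a sufficiently large absolute constant $C$. ∎
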